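\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf The Damping Threshold for Load Frequency Control with Advected Wind and Arbitrary Linear Passive Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic passivity certifies a wind turbine from a model of the wind at its own site. In a wind farm, however, a downstream turbine receives a delayed copy of the upstream wind. We determine the damping that is then needed for stability with every linear passive controller. We consider lossless networks under distributed optimal load frequency control, with identical turbines that, on a stiff grid, hold their set point and are exponentially stable for all wind signals in a compact range. The threshold is given by a deterministic, frequency-weighted passivity inequality. Above it, an optimal steady state satisfying the usual Hessian condition is locally exponentially stable for every wind signal. Below it, for every stationary wind with full support and integrable mixing coefficient, every sufficiently long row of turbines tied to a large conventional area is almost surely unstable under some passive time-invariant controller. Thus, within this class of winds, the statistics have no effect on the threshold, and stochastic passivity is not a valid certificate.
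\end{abstract}

\section{INTRODUCTION}

Optimal Load Frequency Control (OLFC) restores the nominal frequency of a power network at minimum generation cost. Passivity is a natural tool for this problem \cite{trip1,trip2}, because each device can be tested alone and then connected to any passive network and controller.

Silani, Cucuzzella, Scherpen and Yazdanpanah \cite{silani} extended this approach to wind generation. They describe the wind speed by a Stochastic Differential Equation (SDE), make each turbine stochastically passive \cite{florchinger}, and add the storage functions. The appeal of such a certificate is that it can discount wind behaviour that is possible but improbable.

\subsection{Motivation and Contributions}

Adding stochastic storage functions requires that the noise at each site be unpredictable from the past of the \emph{whole} network. This holds in the model of \cite{silani}. It fails when turbulence is carried from one turbine to the next by the mean flow \cite{taylor,ayala}. This raises two questions. What must a turbine satisfy in order to be stable with every passive controller under such a wind? How much does a statistical model of the wind relax this requirement?

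Existing results do not answer them. The decentralized certificates of \cite{pates,gorbunov,huang} concern deterministic devices. The exact criteria of \cite{pushpak,filo} concern mean-square stability of a given system with white multiplicative noise. The converse passivity theorems of \cite{colgate,khong}, including the frequency-weighted ones, are deterministic. Applied to a turbine, a deterministic argument can exhibit a harmful wind signal, but that signal has probability zero. For a fixed randomly switched system, the almost sure growth rate can be strictly smaller than the worst-case one \cite{chitour}.

We consider identical turbines that are uniformly stable on a stiff grid (Assumption~\ref{as:turbine}). Our contributions are the following. (i) We define a deterministic property, harmonic passivity, and the corresponding critical damping $\psi^*$. (ii) We prove that damping above $\psi^*$ gives local OLFC for every network satisfying Assumption~\ref{as:steady}, every linear passive controller and every wind signal. (iii) As the main result, we prove an almost sure converse. If the damping is below $\psi^*$, then for \emph{every} mixing wind with full support (Assumption~\ref{as:wind}) and \emph{every} unbounded sequence of travel times, a long enough row of turbines is unstable with probability one under some passive controller. This controller is linear, time-invariant and measures only frequencies. (iv) We give a turbine to which (iii) applies although it is stochastically passive and passive at every constant wind speed.

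Some ingredients have classical origins. Weighted power balances between harmonics go back to Manley and Rowe \cite{manley}. That many copies of a system can make a scaled test exact is known from \cite{bercovici}. The mechanism of the instability is that of the travelling-wave parametric amplifier \cite{cullen}: a signal follows a gust along the row. The new step turns amplification by a rare gust into an \emph{average} gain larger than one (Proposition~\ref{pr:mean}), from which almost sure instability follows.

\subsection{Notation}

The norm and inner product of $L^2(\R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $(e\otimes f)a:=\langle f,a\rangle e$. The delay is $(D_ta)(s):=a(s-t)$. The Fourier transform of $a$ is $\hat a$. For a persistent signal,
$a[\nu]:=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Ta(t)e^{-\ii\nu t}dt$.
A bar on a network variable denotes its steady-state value and a tilde its deviation. The letter $C$ denotes constants that may change from line to line.

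\section{Problem Formulation}

\subsection{Power Network Model}

We use the lossless network model of \cite{trip1,silani}. The graph is connected, has incidence matrix $\mathcal A$, and contains wind areas and at least one conventional area. The dynamics are
\begin{equation}\label{eq:net}
\begin{split}
\dot\theta&=\mathcal A^\top\omega,\qquad\theta\in\operatorname{im}\mathcal A^\top,\\
\tau_p\dot\omega&=-\diag(\psi_i)\omega+P-P_l-\mathcal A\Upsilon(V)\sin\theta,\\
\tau_v\dot V&=-\chi_dE(\theta)V+\bar E_f .
\end{split}
\end{equation}
Here $\theta$, $\omega$, $V$ are the angle differences, frequency deviations and voltages, $P_l$ is a constant load, $\psi_i>0$ is the damping, and $\tau_p,\tau_v,\chi_d$ are positive diagonal matrices. For a line $k\sim\{i,j\}$ with susceptance $B_{ij}>0$, the diagonal matrix $\Upsilon$ has entry $B_{ij}V_iV_j$, and $E_{ij}=E_{ji}=-B_{ij}\cos\theta_k$. Moreover, $E_{ii}=\chi_{di}^{-1}-B_{ii}$ with $-B_{ii}>\sum_{j\ne i}B_{ij}$, and the other entries vanish. The injection $P$ equals $P_c$ in the conventional areas and $P_w+P_s$ in the wind areas. The corresponding parts of $\omega$ are $\omega_c$ and $\omega_w$.

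\subsection{Conventional Generation and Passive Control}

The conventional areas have cost $\frac12P_c^\top QP_c+Z^\top P_c$ and use the governor and distributed controller of \cite{trip2,silani}:
\begin{equation}\label{eq:gov}
\begin{split}
\tau_c\dot P_c&=-P_c-\xi^{-1}\omega_c+\delta,\\
\tau_\delta\dot\delta&=-\delta+P_c-\xi^{-1}QL^{\rm com}(Q\delta+Z).
\end{split}
\end{equation}
The matrices $Q,\tau_c,\tau_\delta,\xi$ are positive diagonal, and $L^{\rm com}$ is the Laplacian of a connected undirected graph.

The power $P_s$ comes from a supplementary controller with input $u:=-\omega_w$,
\begin{equation}\label{eq:ctrl}
\dot x_s=A_sx_s+B_su,\qquad P_s=C_sx_s+F_su .
\end{equation}
We call it a \emph{passive controller} if $A_s$ is Hurwitz and $\frac d{dt}x_s^\top\Pi x_s\le u^\top P_s$ for some $\Pi>0$. The choice $P_s=0$ is allowed.

\subsection{Wind Turbine and Wind Models}

The wind speeds $v_i$ take values in a compact interval $\mathcal I$. Each wind area contains the same turbine, which together with its local controller is described by
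\begin{equation}\label{eq:turb}
\dot x_i=f(x_i,u_i,v_i),\qquad P_{wi}=\bar P_w+f_o(x_i,v_i).
\end{equation}

\begin{assumption}\label{as:turbine}\textbf{(Turbine).}
The maps $f,f_o$ and their first two derivatives in $(x,u)$ are jointly continuous, and $f(0,0,v)=0$, $f_o(0,v)=0$. For the linearization
\[
\dot x=\mathsf A(w)x+\mathsf B(w)u,\qquad y=\mathsf C(w)x,
\]
the equation $\dot x=\mathsf A(w)x$ is exponentially stable, uniformly over all measurable $w:\R\to\mathcal I$.
\end{assumption}

Thus the turbine has enough reserve to hold its set point, but its response to the frequency depends on the wind. We write $y=G_wu$. The kernel of $G_w$ is causal and bounded by $g\gamma e^{-\gamma(t-s)}$ for some $g,\gamma>0$. Hence $G_w$ has gain at most $g$, both in $L^2$ and in the time-averaged mean-square norm. Its feedback connection with a Hurwitz linear system of gain less than $1/g$ is exponentially stable uniformly in $w$, since the small-gain inequality survives a small exponential weight.

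\begin{assumption}\label{as:wind}\textbf{(Wind).}
The process $v(t)\in\mathcal I$, $t\in\R$, is stationary with continuous paths, and has the following properties.

(a) \emph{Full support:} $\PP(\int_{-T}^T|v-w|\,dt<\epsilon)>0$ for all $T,\epsilon>0$ and all piecewise continuous $w:\R\to\mathcal I$.

(b) \emph{Mixing:} $\int_0^\infty\alpha(t)\,dt<\infty$, where $\alpha(t)$ is the supremum of $|\PP(\mathcal U\cap\mathcal U')-\PP(\mathcal U)\PP(\mathcal U')|$ over events determined by $v$ on $(-\infty,0]$ and on $[t,\infty)$, respectively.
\end{assumption}

An example is the projection onto $\mathcal I$ of a stationary Ornstein--Uhlenbeck process, the process underlying the SDE wind models of \cite{zarate}. Unlike the fluctuation in \cite{silani}, this wind does not die out. Functions of two time windows at distance $t$, both bounded by one, have covariance at most $C\alpha(t)$ in modulus \cite[Thm.~A.5]{hall}.

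\subsection{Control Objectives}

Let $P_c^{\rm opt}$ minimize the conventional cost subject to power balance, with every turbine at its set point. The OLFC objectives are $\omega(t)\to0$ and $P_c(t)\to P_c^{\rm opt}$. Define
$U(\theta,V):=\frac12V^\top E(\theta)V-V^\top\chi_d^{-1}\bar E_f$.

\begin{assumption}\label{as:steady}\textbf{(Steady state).}
System \eqref{eq:net}--\eqref{eq:turb} has a steady state with $\bar\omega=0$, $\bar P_c=\bar\delta=P_c^{\rm opt}$, $\bar x_s=0$ and $\bar x_i=0$, at which $\nabla^2U>0$.
\end{assumption}

This is the usual Hessian condition of \cite{trip1,silani}. We write $X$ for the deviation of the whole state from this steady state. The converse result concerns the following network.

\begin{definition}\label{df:row}\textbf{(Row with advected wind).}
Fix $\tau,\ell,\psi>0$ and travel times $0\le d_1\le d_2\le\cdots$ with $d_i\to\infty$. The \emph{row} of length $n$ has $n$ wind areas with inertia $\tau$, damping $\psi$, load $\bar P_w$ and wind
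\[
v_i(t)=v(t-d_i).
\]
Each is tied by a line of susceptance $\ell$ to one conventional area of \emph{size} $\kappa$. The inertia, damping and $\xi^{-1}$ of this area equal $\kappa$, and $\tau_c=\tau_\delta=1$. Finally, $\bar E_f=\chi_dE(0)\mathbf 1$.
\end{definition}

The row satisfies Assumption~\ref{as:steady} with $\bar\theta=0$ and $\bar V=\mathbf 1$. In its linearization the voltages are decoupled and exponentially stable.

\section{Optimal Load Frequency Control with Advected Wind}

Assumption~\ref{as:turbine} holds throughout this section. We first treat the network and the sufficient condition. We then study cascades of turbines, and finally close the loop.

\subsection{Incremental Passivity of the Power Network}

Following \cite{trip1,trip2}, consider
\begin{align*}
S_1={}&U(\theta,V)-U(\bar\theta,\bar V)-\nabla_\theta U(\bar\theta,\bar V)^\top\tilde\theta+x_s^\top\Pi x_s\\
&+\tfrac12\big(\omega^\top\tau_p\omega+\tilde P_c^\top\tau_c\xi\tilde P_c+\tilde\delta^\top\tau_\delta\xi\tilde\delta\big),
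\end{align*}
which is locally positive definite under Assumption~\ref{as:steady}. Since $\nabla_\theta U=\Upsilon(V)\sin\theta$ and $\tau_v\dot V=-\chi_d\nabla_VU$, differentiation gives
\begin{equation}\label{eq:S1}
\begin{split}
\dot S_1\le{}&\omega_w^\top\tilde P_w-\textstyle\sum_i\psi_i\omega_i^2-\nabla_VU^\top\tau_v^{-1}\chi_d\nabla_VU\\
&-(P_c-\delta)^\top\xi(P_c-\delta)-\tilde\delta^\top QL^{\rm com}Q\tilde\delta .
\end{split}
\end{equation}

\begin{lemma}\label{le:net}\textbf{(Network with complex damping).}
Let Assumption~\ref{as:steady} hold and let $\psi_i\ge\psi>0$ in the wind areas. Linearize \eqref{eq:net}--\eqref{eq:ctrl}, and add $\zeta\in\mathbb C$, $\re\zeta>-\psi$, to the damping of each wind area. Then the state matrix is Hurwitz. The transfer matrix $\Gamma_\zeta$ from $\tilde P_w$ to $\omega_w$ is strictly proper, and $\omega_w=\Gamma_\zeta(\ii\nu)y$ implies
\begin{equation}\label{eq:pr}
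\re(\omega_w^*y)\ge(\psi+\re\zeta)|\omega_w|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The quadratic part of \eqref{eq:S1} holds for the linearization. It extends to complex solutions, with $\tilde P_w=y-\zeta\omega_w$. Take $y=0$ and an eigenvector whose eigenvalue has nonnegative real part. Then $\dot S_1\ge0$, so all dissipation terms vanish. Writing $(g_\theta,g_V)=\nabla^2U\,(\tilde\theta,\tilde V)$, we get $\omega=0$, $g_V=0$, and $\tilde P_c=\tilde\delta\in\operatorname{span}Q^{-1}\mathbf 1$. Also $x_s=0$, because $A_s$ is Hurwitz.

Summing the swing equations gives $\mathbf 1^\top\tilde P_c=0$. Hence $\tilde P_c=0$ and $\mathcal Ag_\theta=0$. Since $\tilde\theta\in\operatorname{im}\mathcal A^\top$, we have $\tilde\theta^*g_\theta+\tilde V^*g_V=0$, so $\tilde\theta=0$ and $\tilde V=0$. Thus no such eigenvector exists. Applying the same inequality to a sinusoidal solution gives \eqref{eq:pr}.
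\end{proof}

\subsection{Harmonic Passivity of the Wind Turbine}

For a periodic, piecewise continuous $w:\R\to\mathcal I$ and a trigonometric polynomial $u$ with arbitrary real frequencies, define
\[
p_\nu(w,u):=\re\big(\overline{u[\nu]}\,(G_wu)[\nu]\big)+\psi|u[\nu]|^2 .
\]
This is the supply absorbed at frequency $\nu$ by the turbine and the damping.

\begin{definition}\label{df:hp}\textbf{(Harmonic passivity).}
The turbine is \emph{harmonically passive with damping $\psi$} if, for every finite nonempty set $F=-F\subset\R$, there are weights $m_\nu\ge0$, not all zero, such that
\[
\textstyle\sum_{\nu\in F}m_\nu p_\nu(w,u)\ge0
\]
for all such $w$ and all real $u$ with frequencies in $F$. The \emph{critical damping} $\psi^*$ is the infimum of the $\psi\ge0$ with this property.
\end{definition}

\begin{remark}\textbf{(Bounds).}
The number $\psi^*$ depends only on the turbine and on $\mathcal I$. Constant winds and $F=\{\pm\nu\}$ give $\psi^*\ge-\re G_v(\ii\nu)$ for every constant $v\in\mathcal I$. Equal weights give $\psi^*\le g$. They also give $\psi^*\le\psi$ whenever the linearized turbine has a quadratic storage function for the supply $u(y+\psi u)$ that is common to all wind speeds.
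\end{remark}

\begin{proposition}\label{pr:suff}\textbf{(Stability for every wind signal).}
Let Assumption~\ref{as:steady} hold, let \eqref{eq:ctrl} be passive, and let $\psi_i\ge\psi>\psi^*$ in the wind areas. Then the linearization of \eqref{eq:net}--\eqref{eq:turb} is exponentially stable, uniformly over all measurable wind signals.
\end{proposition}
\begin{proof}
Choose $\psi'\in(\psi^*,\psi)$, and add damping $\zeta$ from the half-plane $\mathbb H=\{\re\zeta>\psi'-\psi\}$. By \eqref{eq:pr}, $\|\Gamma_\zeta\|_\infty\le1/\zeta$ for $\zeta>0$. The closed loop is therefore uniformly exponentially stable for $\zeta>g$.

\emph{Step 1: periodic winds.} Let the winds be piecewise continuous with common period $T$, and put $G=\diag(G_{w_i})$. A Floquet multiplier $e^{\ii\vartheta T}$ of modulus one gives a nonzero solution of $(I+\Gamma_\zeta G)u=0$ in the Hilbert space of signals with frequencies $\vartheta+2\pi j/T$, $j\in\mathbb Z$. Let $\Pi_k$ be the projection onto $|j|\le k$.

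Suppose that $u=-\Pi_k\Gamma_\zeta Gu\ne0$. By \eqref{eq:pr},
\[
\re\big(u[\nu]^*(Gu)[\nu]\big)+\psi'|u[\nu]|^2
\]
is negative when $u[\nu]\ne0$, and it is zero otherwise. Its average over $\nu$ and $-\nu$ is the sum of $p_\nu$, with damping $\psi'$, over the real and imaginary parts of all components of $u$. This contradicts Definition~\ref{df:hp} for $F=\{\pm\nu:u[\nu]\ne0\}$. Hence $I+\Pi_k\Gamma_\zeta G$ is invertible on $\mathbb H$.

Since $\Gamma_\zeta$ is strictly proper, $\Pi_k\Gamma_\zeta G\to\Gamma_\zeta G$ in norm, locally uniformly in $\zeta$. By the analytic Fredholm theorem, $I+\Gamma_\zeta G$ is invertible outside a discrete subset of $\mathbb H$. The inverses of the truncations are therefore uniformly bounded on a small circle around any given point. By the maximum principle they are bounded at that point too, so the limit is invertible there. Thus no multiplier lies on the unit circle for $\zeta\in\mathbb H$. By continuity from $\zeta>g$, all multipliers lie inside it.

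\emph{Step 2: arbitrary winds.} Let $\Phi_{w,\zeta}$ be the closed-loop transition matrix, and let
\[
\lambda(\zeta):=\lim_{k\to\infty}2^{-k}\log\sup_w\|\Phi_{w,\zeta}(2^k,0)\| .
\]
The supremum is the same over measurable and over piecewise continuous winds. The Berger--Wang theorem \cite{berger} states that the joint spectral radius of a bounded set of matrices is the supremum, over products of any length $k$, of the $k$-th root of the spectral radius. Applied to the time-one transition matrices, it gives $\lambda\le0$ on $\mathbb H$.

The function $\lambda$ is a decreasing limit of continuous subharmonic functions, so it is subharmonic. It is negative for $\zeta>g$. The maximum principle gives $\lambda(0)<0$.
\end{proof}

\subsection{Cascades of Wind Turbines}

In this subsection $0<\psi<\psi^*$ and Assumption~\ref{as:wind} holds. Consider one linearized wind area of the row, tied to an infinite bus. It obeys $(Y+G_w)u+P_s=0$, where $Y(s)=\psi+\tau s+\ell/s$. For $\eta>g$, introduce the incident and reflected waves
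\begin{equation}\label{eq:waves}
a=\eta u-P_s,\qquad b=\eta u+P_s .
\end{equation}
Then $b=R_wa$, where
\[
R_w=2\eta(I+qG_w)^{-1}q-I,\qquad q=(\eta+Y)^{-1}.
\]
Since $\|q\|_\infty\le1/\eta$, the area with input $a$ is uniformly exponentially stable. After decreasing $\gamma$, the operator $R_w+I$ has a causal kernel with
\begin{equation}\label{eq:ker}
|k_w(t,s)|\le Ce^{-\gamma(t-s)} .
\end{equation}
This kernel depends only on the restriction of $w$ to $[s,t]$, and it depends on it continuously in $L^1$.

If $w$ has period $2\pi/\Omega$, expanding $k_w(t,t-\sigma)$ in a Fourier series in $t$ gives continuous functions $r_j$ with
\begin{equation}\label{eq:harm}
(R_wa)[\nu]=\textstyle\sum_jr_j(\nu)\,a[\nu-j\Omega].
\end{equation}
The same formula relates the Fourier transforms when $a$ is a band-limited Schwartz function. A formula of the same form holds for $G_w$.

\begin{lemma}\label{le:gain}\textbf{(Gain at every frequency used).}
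There are $\eta>g$, a finite nonempty set $F=-F$, and finitely many periodic winds $w_l$ and real trigonometric polynomials $u_l$ with frequencies in $F$, such that
\begin{equation}\label{eq:gain}
\textstyle\sum_l|(R_{w_l}u_l)[\nu]|^2>\sum_l|u_l[\nu]|^2>0,\qquad\nu\in F .
\end{equation}
\end{lemma}
\begin{proof}
Take a set $F$ for which the weights of Definition~\ref{df:hp} do not exist. The convex cone generated by the vectors $(p_\nu(w,u))_{\nu\in F}$ meets the open negative orthant, since otherwise a separating hyperplane would supply the weights. Hence $\sum_lp_\nu(w_l,u_l)<0$ on $F$ for finitely many pairs $(w_l,u_l)$.

We may assume $0\notin F$. Indeed, multiply every $u_l$ by $\cos\sigma t$. By \eqref{eq:harm} for $G_w$, the input and output coefficients at $\nu\pm\sigma$ tend, as $\sigma\downarrow0$, to half of the original ones at $\nu$.

As $\eta\to\infty$, we have $(I+qG_{w_l})^{-1}qu_l=u_l/\eta+O(\eta^{-2})$ in mean square. Therefore, for $\nu\in F$,
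\[
(R_{w_l}u_l)[\nu]=u_l[\nu]-\tfrac2\eta\big((Y+G_{w_l})u_l\big)[\nu]+O(\eta^{-2}).
\]
Since $\re Y(\ii\nu)=\psi$, the difference of the two sums in \eqref{eq:gain} is $-\frac4\eta\sum_lp_\nu(w_l,u_l)+O(\eta^{-2})$. This is positive for large $\eta$.
\end{proof}

We fix this $\eta$ from now on.

\begin{definition}\textbf{(Cascade).}
A \emph{filter} is a convolution with a real, compactly supported, matrix-valued measure whose Fourier transform has norm at most one. It need not be causal. A \emph{scheme} is an expression built from filters and scalar symbols by products and direct sums. A \emph{cascade} is a scheme with one input and one output in which each symbol is replaced by one of $R_{v^1},R_{v^2},\dots$. Here the $v^l$ are independent copies of $v$, and each copy may be used many times.
\end{definition}

Delays and scalars in $[-1,1]$ are filters. Schemes are closed under substitution. They are also closed under convex combinations, by splitting and recombining the signal with the square roots of the weights.

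A cascade maps $e^{\ii\nu t}$ to $h_\nu(t)e^{\ii\nu t}$, where $h_\nu$ is bounded and stationary. Its \emph{mean gain} $H(\nu):=\E h_\nu(0)$ is continuous in $\nu$. The expectation of the cascade is the Fourier multiplier $H$. Our aim is to refute the following statement:
\begin{equation}\label{eq:H}
\text{every cascade has }\ \sup_\nu|H(\nu)|\le1 .
\end{equation}

\begin{lemma}\label{le:dense}\textbf{(Density).}
Let $K\ne0$ be a real Hilbert--Schmidt operator on $L^2(\R)$ with causal kernel. The real algebra generated by the operators $D_tKD_s$ is dense in the real Hilbert--Schmidt operators.
\end{lemma}
\begin{proof}
It suffices to prove the complex statement and take real parts. Represent operators by their kernels in the frequency variables $(\nu',\nu)$. The closure of the algebra is a subspace of $L^2(\R^2)$ invariant under multiplication by all characters. By Wiener's theorem, such a subspace is $L^2(\mathcal O)$ for a measurable set $\mathcal O$.

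By causality, for almost every $\Omega$ the function $\nu\mapsto\hat K(\nu+\Omega,\nu)$ is the Fourier transform of an $L^2$ function on a half-line. By the uniqueness theorem for Hardy spaces, it is either zero or almost everywhere nonzero. Thus $\mathcal O$ contains $\{\nu'-\nu\in O\}$, up to a null set, for some $O$ of positive measure. Since $K$ is real, we may take $O=-O$.

Take an $L^2$ kernel that is positive on this set and zero elsewhere. Because $1_O*1_O>0$ near zero, the square of this operator has a positive kernel on a strip around the diagonal. Higher powers have positive kernels on arbitrarily wide strips. Hence $\mathcal O=\R^2$.
\end{proof}

\begin{lemma}\label{le:rank}\textbf{(Rank-one amplifier).}
Suppose that \eqref{eq:H} holds. For every real unit vector $e\in L^2$ and $\epsilon_0>0$, there are events $\mathcal U_0,\dots,\mathcal U_r$ of positive probability and a scheme $\mathcal P$ such that
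\[
\|\mathcal P(\bar R_0,\dots,\bar R_r)-4\,e\otimes e\|<\epsilon_0,\quad\bar R_l:=\E[R_v\mid\mathcal U_l].
\]
\end{lemma}
\begin{proof}
Let $\mathcal U_0$ be the sure event. By \eqref{eq:H}, $\bar R_0$ is a time-invariant contraction.

\emph{Step 1: signals of finite energy.} We construct piecewise continuous winds $w_l$ and real Schwartz functions $a_l$, $1\le l\le r$, whose transforms vanish outside a compact set $\mathcal N$, such that
\begin{equation}\label{eq:band}
\textstyle\sum_l|\widehat{R_{w_l}a_l}|^2>\sum_l|\hat a_l|^2\quad\text{on }\mathcal N .
\end{equation}
Number the pairs of Lemma~\ref{le:gain} by $1\le l<r$. Put $a_l=\chi u_l$ and $\mathcal N=F+[-\epsilon,\epsilon]$, where $\hat\chi$ is smooth, even, positive on $(-\epsilon,\epsilon)$ and zero elsewhere. By \eqref{eq:harm}, \eqref{eq:gain} and continuity, there is $\epsilon_1>0$ such that, for $\epsilon<\epsilon_1$, the intervals forming $\mathcal N$ are disjoint and these signals satisfy \eqref{eq:band} in the interior of $\mathcal N$.

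One more pair handles the boundary. Fix a constant wind $v_0$. There is a piecewise continuous $w_r$, equal to $v_0$ outside a bounded interval, with $K_0:=R_{w_r}-R_{v_0}\ne0$. Otherwise, by continuity, every $R_w$ would equal $\bar R_0$, contradicting \eqref{eq:gain}.

The kernel of $K_0$ is bounded by $Ce^{-\gamma(|t|+|s|)}$, so its Fourier transform is real analytic. Hence $K_0a_r\ne0$ for some real Schwartz function $a_r$ with spectrum in $F+[-\epsilon_1/2,\epsilon_1/2]$. The transform of $K_0a_r$ is also analytic. Choose $\epsilon\in(\epsilon_1/2,\epsilon_1)$ so that it has no zero on $\partial\mathcal N$, where it equals $\widehat{R_{w_r}a_r}$. After $a_r$ is multiplied by a small constant, \eqref{eq:band} holds on all of $\mathcal N$.

\emph{Step 2: an eigenvalue outside the unit disc.} For $l\ge1$ let $\mathcal U_l=\{\int_{-T}^T|v-w_l|\,dt<1/T\}$, which has positive probability. By \eqref{eq:ker} and dominated convergence, $b_l:=\bar R_la_l$ tends to $R_{w_l}a_l$ in $L^1$ as $T\to\infty$. Fix $T$ and $\lambda>1$ such that the vectors $a=(a_l)$ and $b=(b_l)$ satisfy $|\hat b|>\lambda|\hat a|$ on $\mathcal N$.

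Let $\Delta$ be the multiplier $\lambda\hat a\hat b^*/|\hat b|^2$ on $\mathcal N$, and zero elsewhere. It is continuous, defines a real operator, and has norm less than one. The operator $M_0=\Delta\diag(\bar R_1,\dots,\bar R_r)$ satisfies $M_0a=\lambda a$.

The kernel of $\bar R_l-\bar R_0$ is causal and obeys \eqref{eq:ker}. By mixing, the bound gains a factor $C\alpha(d)$ when $[s,t]$ is at distance $d>0$ from $[-T,T]$. Thus $\bar R_l-\bar R_0$ is Hilbert--Schmidt, and $M_0$ is a contraction plus a compact operator. Its spectrum outside the closed unit disc consists of isolated eigenvalues of finite multiplicity. Such eigenvalues persist under small perturbations. We may therefore approximate $\Delta$ uniformly by a filter and keep the spectral radius of $M_0$ above one.

\emph{Step 3: reduction to rank one.} Separate the finitely many eigenvalues of largest modulus by a Riesz projection. This shows that a subsequence of $M_0^k/\|M_0^k\|$ converges in norm to a nonzero operator. Let $M_\infty$ be a nonzero scalar entry of the limit. Choose real rank-one operators $K_1,K_2$ with $K_1M_\infty K_2=e\otimes e$.

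Some $K=\bar R_l-\bar R_0$ is nonzero, since $M_0$ is not a contraction. By Lemma~\ref{le:dense}, we can approximate $K_1,K_2$ by polynomials $K_1',K_2'$ in the operators $D_tKD_s$. Small positive multiples of these polynomials are schemes evaluated at $(\bar R_l)$. Hence, for a constant $c>0$ independent of $k$, so is $cK_1'(M_0^k)_{ij}K_2'$, where $(i,j)$ is the chosen entry.

Along the subsequence, this operator equals $c\|M_0^k\|$ times an operator that is eventually within $\epsilon_0/4$ of $e\otimes e$. Since $\|M_0^k\|\to\infty$, we can attenuate the factor to $4$.
\end{proof}

The amplifier acts only during a rare event, and its contribution to a mean gain could be cancelled by other events. The next proof excludes cancellation by writing the expectation of a square as an integral of mean responses.

\begin{proposition}\label{pr:mean}\textbf{(Mean gain larger than one).}
Let Assumptions~\ref{as:turbine} and \ref{as:wind} hold and let $0<\psi<\psi^*$. Then some cascade has $|H(\nu_0)|>1$ for some $\nu_0>0$.
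\end{proposition}
\begin{proof}
By continuity and symmetry of $|H|$, it suffices to refute \eqref{eq:H}. Assume that it holds. Let $\phi$ be a smooth, even, compactly supported probability density. Let $J$ be the convolution with $\phi$, and put $\phi_t=D_t\phi$ and $e=\phi/\|\phi\|$.

By perturbation of the Riesz projections of $4e\otimes e$, there is $\epsilon_0>0$ such that $\|\tilde M-4e\otimes e\|\le2\epsilon_0$ implies
\begin{equation}\label{eq:power}
\tilde M^N=\mu^Ne_1\otimes e_2+O(1),\qquad|\mu|\ge3,
\end{equation}
uniformly in $N$ and in the real operator $\tilde M$, with $\|e_i-e\|=O(\epsilon_0)$. Since $Je$ is even and compactly supported, we can also ensure that, for all large $\rho$,
\begin{equation}\label{eq:overlap}
\int_{-\rho}^\rho(Je_1)(t)\,(Je_2)(-t)\,dt\ge\tfrac12\|Je\|^2 .
\end{equation}
Take $\mathcal P$ and $\mathcal U_l$ from Lemma~\ref{le:rank}. For a large integer $j$ put
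\[
L=j^4,\qquad N=j^5,\qquad\rho=j^6 .
\]
All constants below are independent of $j$.

Let $R_l^L$ be the average of $R_v$ over $L$ independent copies of the wind, with different copies for different $l$. Then $M=\mathcal P(R_0^L,\dots,R_r^L)$ is a cascade. The cascade $\mathcal K=JM^NJ$ has the real kernel $\mathcal K(t,s)=\langle\phi_t,M^N\phi_s\rangle$. Define
\[
W:=\int_\R\mathcal K(t,-t)\,dt .
\]
Let $\beta=\gamma/2$. By \eqref{eq:ker}, all operators in $\mathcal P$ are bounded in the norm $\|e^{\beta|\cdot-s|}a\|$, uniformly in $s$, $L$ and the winds. Consequently,
\begin{equation}\label{eq:local}
|\mathcal K(t,s)|\le C^Ne^{-\beta|t-s|}.
\end{equation}

\emph{Step 1: upper bound.} For $\sigma\in\R$, consider the cascade $\mathcal KD_{-\sigma}\mathcal K$, with the \emph{same} winds in both factors. Let $m(\sigma)$ be the expectation of its kernel at $(\sigma,0)$. Substituting $t=2s-\sigma$ and then shifting time by $s$, stationarity gives
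\begin{align*}
m(\sigma)&=\int\E\big[\mathcal K(\sigma,t)\,\mathcal K(t+\sigma,0)\big]dt\\
&=2\int\E\big[\mathcal K(\sigma-s,s-\sigma)\,\mathcal K(s,-s)\big]ds .
\end{align*}
Therefore
\begin{equation}\label{eq:square}
\int m(\sigma)\,d\sigma=2\,\E W^2 .
\end{equation}
By \eqref{eq:H}, the expectation of $M^NJD_{-\sigma}JM^N$ is a contraction, so $|m(\sigma)|\le\|\phi\|^2$. By \eqref{eq:local}, also $|m(\sigma)|\le C^Ne^{-\beta|\sigma|}$. Hence
\begin{equation}\label{eq:upper}
\E W^2\le CN .
\end{equation}

\emph{Step 2: lower bound.} Let $\mathcal U$ be the event that, for every $l$, all copies used in $R_l^L$ lie in $\mathcal U_l$. Its probability is $p^L$, where $p=\prod_l\PP(\mathcal U_l)>0$.

Given $\mathcal U$, the kernel of $\Xi_l=R_l^L-\bar R_l$ is an average of $L$ independent centred variables bounded as in \eqref{eq:ker}. Its fourth moment is at most $CL^{-2}e^{-4\gamma|t-s|}$. Let $1_\rho$ denote multiplication by the indicator of $[-2\rho,2\rho]$. H\"older's inequality gives
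\begin{align*}
\E\big[\|\Xi_l1_\rho\|^4\mid\mathcal U\big]&\le\E\big[\operatorname{tr}(1_\rho\Xi_l^*\Xi_l1_\rho)^2\mid\mathcal U\big]\\
&\le C\rho L^{-2}\to0 .
\end{align*}
Thus, for large $j$ and on an event of probability at least $p^L/2$, the operator $\tilde M=\mathcal P\big((\bar R_l+\Xi_l1_\rho)_l\big)$ is within $2\epsilon_0$ of $4e\otimes e$.

Expand $M^N-\tilde M^N$ as a telescoping sum. Each of its $O(N)$ terms contains a factor $I-1_\rho$. The weighted bounds give
\[
\|(M^N-\tilde M^N)\phi_s\|\le C^Ne^{-\beta\rho},\qquad|s|\le\rho .
\]
By \eqref{eq:local}, the part of $W$ with $|t|>\rho$ obeys the same bound. Since $\rho/N\to\infty$,
\[
W=\int_{-\rho}^\rho\langle\phi_t,\tilde M^N\phi_{-t}\rangle\,dt+o(1).
\]
By \eqref{eq:power} and \eqref{eq:overlap}, on this event $|W|\ge\frac12\|Je\|^23^N-C\rho\ge2^N$ for large $j$. Hence $\E W^2\ge\frac12p^L4^N$. As $N/L\to\infty$, this contradicts \eqref{eq:upper}.
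\end{proof}

\subsection{Closed-Loop Analysis}

We call the steady state \emph{almost surely unstable} if there are $r>0$ and deterministic initial states, arbitrarily close to it, from which the solution leaves the ball $|X|\le r$ with probability one.

\begin{theorem}\label{th:main}\textbf{(Damping threshold).}
Let Assumption~\ref{as:turbine} hold and let $\psi>0$.

(i) Suppose that $\psi>\psi^*$. Take any network satisfying Assumption~\ref{as:steady} with $\psi_i\ge\psi$ in the wind areas, and any passive controller \eqref{eq:ctrl}. Then the steady state of \eqref{eq:net}--\eqref{eq:turb} is locally exponentially stable, uniformly over all measurable wind signals in $\mathcal I$. In particular, OLFC is achieved locally.

(ii) Suppose that $\psi<\psi^*$. Take any wind satisfying Assumption~\ref{as:wind} and any $\tau,\ell,(d_i)$ as in Definition~\ref{df:row}. For every sufficiently large $n$, there are a size $\kappa$ and a passive controller \eqref{eq:ctrl} for which the steady state of the row of length $n$ is almost surely unstable. Its linearization has a solution that grows exponentially with probability one.
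\end{theorem}
\begin{proof}
Part (i) follows from Proposition~\ref{pr:suff}, because the nonlinear terms are $O(|X|^2)$ uniformly in the wind. For (ii), we realize the cascade of Proposition~\ref{pr:mean} on the row and close it through a narrow band-pass filter.

\emph{Step 1: one wind and causal filters.} Writing each direct sum as a product, we can put the cascade in the form
\[
\Delta_k\Lambda_k\Delta_{k-1}\cdots\Lambda_1\Delta_0,\qquad\Lambda_j=\diag(R_{v^{l_j}},I),
\]
with filters $\Delta_j$. Replace $v^l$ by $v(\cdot-ld)$. The mean gain is an absolutely convergent integral of expectations of products, whose factors are bounded functions of the winds on bounded windows. By mixing and dominated convergence, it tends to its original value as $d\to\infty$. Fix $d$ such that its modulus at $\nu_0$ exceeds one.

For sites $i_1<\dots<i_k$ of the row, put $t_0=0$ and $t_j=d_{i_j}-l_jd$. Then
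\[
R_{v(\cdot-l_jd)}=D_{-t_j}R_{v_{i_j}}D_{t_j}.
\]
Hence the cascade followed by a delay $t_{k+1}$ has the same form, with the actual winds $v_{i_j}$ and the filters $D_{t_{j+1}-t_j}\Delta_j$. Since $d_i\to\infty$, we can choose the sites and $t_{k+1}$ successively so that all these filters are causal. Increasing $t_{k+1}$ further, we make the mean gain at $\nu_0$ real and larger than one. Let $n\ge i_k$.

\emph{Step 2: rational filters.} Take Fej\'er means of the Taylor series of each filter in the variable $(1-s)/(1+s)$, and multiply them by constants increasing to one. This gives real, stable, rational strict contractions that converge to the filter at every frequency.

Consider the Hilbert space of signals $e^{\ii\nu_0t}h(t)$, where $h$ is a square-integrable stationary function of the wind. Time shifts form a unitary group on it. By the spectral theorem, the approximating filters converge strongly there. Each $R_{v_i}$ is bounded on this space by \eqref{eq:ker}. The mean gains therefore converge. We may thus take all $\Delta_j$ stable and rational, with $\|\Delta_j\|_\infty<1$ and $\re H(\nu_0)>1$.

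\emph{Step 3: the controller.} Let $z$ be the input of $\Delta_0$ and $o$ the output of $\Delta_k$. Close the loop by
\begin{equation}\label{eq:res}
\dot\varsigma=\ii\nu_0\varsigma+2\epsilon(o-z),\qquad z=\re\varsigma ,
\end{equation}
where $\varsigma\in\mathbb C$ represents two real states. The transfer function from $o$ to $z$ is $2\epsilon s/(s^2+2\epsilon s+\nu_0^2)$, a contraction.

The map from all outputs of the $\Lambda_j$ to all their inputs is then a stable strict contraction. Close the identity channels inside the controller, and set $a_i=0$ at unused sites. This gives a relation $a=\Delta b$ between the waves \eqref{eq:waves} of the $n$ areas, with $\|\Delta\|_\infty<1$. Equivalently,
\[
P_s=\eta(I+\Delta)^{-1}(I-\Delta)u .
\]
The realization formed by the filter states is Hurwitz, by the small-gain theorem. Its transfer matrix has a uniformly positive definite Hermitian part on the imaginary axis. By the strict Kalman--Yakubovich--Popov lemma, it is a passive controller for every $\epsilon>0$.

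\emph{Step 4: the conventional area.} Regard $z$ as an external input, and let $X_1$ collect all states except $\varsigma$. Divide $\tilde P_c$ and $\tilde\delta$ by $\kappa$. The linearized conventional area becomes
\begin{gather*}
\dot\omega_c=-\omega_c+\tilde P_c+\textstyle\frac\ell\kappa\sum_i\theta_i,\\
\dot{\tilde P}_c=-\tilde P_c-\omega_c+\tilde\delta,\qquad\dot{\tilde\delta}=-\tilde\delta+\tilde P_c ,
\end{gather*}
with $\dot\theta_i=\omega_i-\omega_c$. At $1/\kappa=0$ it is autonomous, with characteristic polynomial $(s+1)^3$. The linear $X_1$-system is then a series connection of uniformly exponentially stable systems, and its response from $z$ to $o$ is the cascade.

Uniform exponential stability persists for small $1/\kappa$, and the response varies continuously, uniformly in the wind. Fix $\kappa$ so large that the response to $e^{\ii\nu_0t}$ is $h(t)e^{\ii\nu_0t}$, with $h$ bounded, stationary and $\re\E h>1$.

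\emph{Step 5: averaging.} Let $\Phi_w$ be the transition matrix of the linear $X_1$-system, and let $\gamma_1$ be its uniform decay rate. Use the norm
\[
|X_1|_*=\sup_{w,\,t\ge0}e^{\gamma_1t}|\Phi_w(t,0)X_1| ,
\]
and put $c(t)=e^{-\ii\nu_0t}\varsigma(t)$. While $|X|\le r$, with $r$ small, the nonlinear system satisfies almost everywhere
\[
\tfrac d{dt}|X_1|_*\le-\tfrac{\gamma_1}2|X_1|_*+C_1|c|,\quad|\dot c|\le C\epsilon(|X_1|_*+|c|).
\]
For small $\epsilon$, the cone $|X_1|_*\le4C_1|c|/\gamma_1$ is therefore invariant. Start with $X_1=0$ and any small $c\ne0$.

On an interval $[t_0,t_0+T]$ with $\epsilon T$ small, variation of constants gives
\begin{align*}
o(t)={}&\re\big(c(t_0)h(t)e^{\ii\nu_0t}\big)\\
&+O\big((e^{-\gamma_1(t-t_0)}+\epsilon T+r)\,|c(t_0)|\big).
\end{align*}
Inserting this in \eqref{eq:res} and integrating yields
\begin{equation}\label{eq:drift}
\log\frac{|c(t_0+T)|}{|c(t_0)|}\ge\epsilon\big[\Psi_T(t_0)-C(1+\epsilon T^2+rT)\big],
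\end{equation}
where $C$ is independent of $\epsilon$, $r$, $T$ and the wind, and
\[
\Psi_T(t_0)=\re\!\int_{t_0}^{t_0+T}\!\!(h-1)\,dt-\Big|\int_{t_0}^{t_0+T}\!\!(h-1)e^{2\ii\nu_0t}dt\Big| .
\]
The process $\Psi_T$ is stationary. Mixing and the mean ergodic theorem give $\E\Psi_T/T\to\re\E h-1>0$. Choose $T$ large, and then $\epsilon$ and $r$ small, so that the bracket in \eqref{eq:drift} has positive expectation.

The time-$T$ shift is ergodic, by mixing. By Birkhoff's theorem, almost surely $|c|$ would grow exponentially if the solution remained in the ball forever. Hence the solution leaves the ball almost surely. For the linearization, the same estimate holds for all times without the term $rT$.
\end{proof}

\begin{remark}\textbf{(Imperfect advection).}
Exact advection is not essential. The quantity $\Psi_T$ is a bounded function of the winds, continuous for local $L^1$ convergence, and the constant in \eqref{eq:drift} does not depend on them. The same controller therefore destabilizes every jointly stationary, mixing wind field in $\mathcal I$ for which $\sup_{i,t}\E|v_i(t)-v(t-d_i)|$ is sufficiently small.
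\end{remark}

\section{Examples}

We compare harmonic passivity with the two standard certificates, starting with stochastic passivity.

\begin{corollary}\textbf{(Stochastic passivity is not sufficient).}
Let $v$ be the projection onto a nondegenerate interval $\mathcal I$ of a nondegenerate stationary Ornstein--Uhlenbeck process, and let $0<\psi\le1/20$. There is a turbine
\[
\dot x=-x+u,\qquad y=\mathsf C(v)x,\qquad0\le\mathsf C\le1,
\]
with the following properties.

(a) It is passive at every constant wind speed, and stochastically passive for the supply $u(y+\psi u)$.

(b) With independent winds, the steady state is stable in probability for every network satisfying Assumption~\ref{as:steady} with $\psi_i\ge\psi$ in the wind areas, and every passive controller.

(c) It has $\psi^*>\psi$, so Theorem~\ref{th:main}(ii) applies when the same wind is advected.
\end{corollary}
\begin{proof}
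Let $\mathsf C$ be smooth, vanish at some point, and equal one outside an interval of length $\epsilon$ in the interior of $\mathcal I$. Passivity at constant wind is clear. Let $\mathcal L$ be the generator of the Ornstein--Uhlenbeck process. As a function of its initial value, define
\[
\Theta=\frac1{2\psi}\,\E\int_0^\infty e^{-2t}\big(1-\mathsf C(v(t))\big)^2dt .
\]
Then $2\Theta-\mathcal L\Theta=(1-\mathsf C)^2/(2\psi)$. The transition density is at most $C\max(1,t^{-1/2})$, so $\Theta^2\le\psi/2$ for small $\epsilon$.

For $S=(\frac12+\Theta)x^2$, the supply minus the It\^o derivative of $S$ equals
\[
\psi u^2+(\mathsf C-1-2\Theta)ux+\Big(1+\frac{(1-\mathsf C)^2}{2\psi}\Big)x^2 .
\]
This is nonnegative, since $(\mathsf C-1-2\Theta)^2\le2(1-\mathsf C)^2+4\psi$. This proves (a).

With independent winds, \eqref{eq:S1} shows that $S_1$ plus the turbine storages, stopped on leaving a small ball, is a supermartingale. It is comparable to $|X|^2$ there, which proves (b).

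For (c), take $u=\cos\sqrt3t$, so that $x=\frac12\cos(\sqrt3t-\pi/3)$. Choose a periodic wind with $\mathsf C=1$ when $ux<0$, and $\mathsf C=0$ otherwise. The time averages of $u^2$ and $uy$ are $\frac12$ and $\frac1{24}-\frac{\sqrt3}{8\pi}$. With $F=\{\pm\sqrt3\}$ we obtain $\psi^*\ge\frac{\sqrt3}{4\pi}-\frac1{12}>0.054$.
\end{proof}

This does not contradict \cite{silani}, whose winds are not advected. It shows that the certificate depends on the joint law of the winds, which a single-site SDE does not specify.

On the other hand, ordinary passivity for every wind signal is not necessary. Let $G_w=g_o\,k(w)\,g_i$, where $k$ is continuous with range $[-1,1]$, and
\[
g_i=\frac1{s+1},\qquad g_o=\frac{2as}{(s+a)^2},\qquad a>0.
\]
The test $u=1+\cos at$, $k=-\cos at$ shows that ordinary passivity requires $\psi\ge\frac13-O(1/a)$ as $a\to\infty$.

For harmonic passivity, put all the weight on $\nu=0$ if $0\in F$, since $g_o(0)=0$. Otherwise take $m_\nu=|g_i(\ii\nu)/g_o(\ii\nu)|$. The Cauchy--Schwarz inequality gives
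\[
\textstyle\sum_\nu m_\nu p_\nu\ge\sum_\nu m_\nu\big(\psi-|g_ig_o|(\ii\nu)\big)|u[\nu]|^2 .
\]
Hence $\psi^*\le\|g_ig_o\|_\infty\le2/a$, which is arbitrarily small.

\section{Conclusion}

For identical turbines that are uniformly stable on a stiff grid, harmonic passivity gives the damping threshold for local OLFC with all linear passive controllers. Under an advected, mixing wind with full support, the threshold for stability in probability coincides with the threshold for stability against every wind signal. No certificate that covers all such farms and controllers can lower it by using the statistics of the wind.

The case $\psi=\psi^*$ is not decided. The destabilizing controller coordinates many turbines and may have very high order, and we give no useful bound on the length of the row. It remains open whether lines and synchronous machines alone can produce the same instability, and how much the wind statistics help in a farm of bounded size.

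\end{document}
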